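# Sharp Learning Curves for Classification with Gaussian Processes and Wide Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of a Bayesian classifier is its average error as a function of the number $n$ of training examples. For Gaussian process priors, such curves are well understood in regression but much less so in classification. We determine the learning curve of Gaussian process classification up to constant factors, for Matérn-type priors of every smoothness $\nu>0$, in every dimension $d\ge2$, and uniformly in the level of probit or logistic noise. Without noise, the optimal error has order $n^{-\nu/d}$ for $\nu<1$, $(\sqrt{\ln n}/n)^{1/d}$ for $\nu=1$, and $n^{-\nu/(\nu+d-1)}$ for $\nu>1$. For $\nu>1$, increasing the noise leads through two further regimes. The results cover infinitely wide fully connected ReLU networks of any depth, whose noiseless curve has order $n^{-3/(2d+1)}$. They also show that the decay of the kernel spectrum does not determine the learning curve in classification.

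## 1 Introduction

Gaussian processes are a standard prior for nonparametric learning (Rasmussen & Williams, 2006), and they describe Bayesian neural networks in the limit of infinite width (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). A basic question about a prior is how many examples are needed to learn a function drawn from it. In regression the posterior is Gaussian, and a long line of work expresses the answer through the eigenvalues of the kernel (Sollich & Halees, 2002; Spigler et al., 2020; Jin et al., 2022).

In classification the learner sees only signs, and the posterior is no longer Gaussian. When the labels are nearly clean, the informative examples lie in a thin layer around a random decision boundary. To our knowledge, the order of the resulting learning curve has remained open even for the Matérn kernels and the kernel of a ReLU network.

In this paper, we determine that order. The target $f$ is a Gaussian process of smoothness $\nu$ on $[0,1]^d$, and the label of $x$ is the sign of $f(x)$ plus noise of size $\sigma\in[0,1]$. Let $\omega(r)$ be the typical variation of $f$ over distance $r$, and define the length $h$ by

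$$n\,h^{d+2\nu}=(\sigma+h^\nu)\,(\sigma+\omega(h)).$$

Our main result, stated in Section 3, is that the excess classification error and the excess logarithmic loss of the optimal learner both have order $h^{2\nu}/(\sigma+h^\nu)$. The upper and lower bounds match up to constants independent of $n$ and $\sigma$.

The equation for $h$ has a simple meaning. A cube of side $h$ meets the region $\{|f|\le\sigma\}$ with probability at most of order $\sigma+\omega(h)$. Each such cube carries a bounded number of unknowns, so about $h^{-d}(\sigma+\omega(h))$ unknowns matter. Once $f$ is known to precision $h^\nu$, a new label supplies information of order $h^{2\nu}/(\sigma+h^\nu)$. At the scale $h$, the information in $n$ labels equals the number of unknowns.

We prove the theorem under three hypotheses on the kernel (Section 2). We then verify them for the Matérn kernels and for infinitely wide ReLU networks of any depth.

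### 1.1 Related Works

Bayesian learning curves for noiseless classification were studied for the perceptron by Opper & Haussler (1991). Haussler et al. (1994) bounded them through the VC dimension and the cumulative information gain, and we use their link between errors and information. For Gaussian processes with a fixed smooth likelihood, upper bounds come from posterior contraction (van der Vaart & van Zanten, 2008) and from log-determinant bounds on the logarithmic loss (Seeger et al., 2008). These bounds degenerate as $\sigma\to0$.

In minimax theory, sets with a $\gamma$-Hölder boundary can be recovered at rate $n^{-\gamma/(\gamma+d-1)}$ (Korostelev & Tsybakov, 1993; Mammen & Tsybakov, 1995). A $\beta$-Hölder regression function with margin exponent one admits excess error $n^{-2\beta/(2\beta+d)}$ (Audibert & Tsybakov, 2007). Formally substituting $\nu$ gives our exponents for $\sigma=0$, $\nu>1$ and for $\sigma=1$, respectively. This substitution is not a proof: a minimax lower bound need not hold for a given prior, Matérn paths are not $\nu$-Hölder, and their zero sets have no uniform regularity. For $\nu\le1$, the first formula gives the wrong order.

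Scaling laws for support vector machines have been derived for fixed smooth boundaries (Paccolat et al., 2021) and for a model with Gaussian features, where the exponents depend only on spectral decay rates (Cui et al., 2022). Valle-Pérez et al. (2019) and Valle-Pérez & Louis (2020) proposed the marginal likelihood of noiseless Gaussian process classification as a predictor of generalization in deep networks.

Our bound on the probability that a cube meets the boundary adapts an argument of De Palma et al. (2021). They condition a Gaussian process on its value at one point and control the remainder with Dudley's theorem. Refining a dyadic partition only where necessary is a standard device in coding and classification (Cohen et al., 2001; Scott & Nowak, 2006). We also use the variance inequality of Brascamp & Lieb (1976), ridge leverage scores (Alaoui & Mahoney, 2015), and Le Cam's two-point method.

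## 2 Setup

Fix $d\ge2$ and let $\Omega=[0,1]^d$. We write $\|\cdot\|$ for the sup norm and $|\cdot|$ for the Euclidean norm. All cubes are closed, axis-parallel and contained in $\Omega$.

- **Target.** The function $f$ is a centered continuous Gaussian process on $\Omega$ with kernel $K$.
- **Inputs.** The points $X,X_1,X_2,\dots$ are i.i.d., with a density bounded above and below by positive constants.
- **Labels.** We have $Y_i=\operatorname{sign}(f(X_i)+\sigma\xi_i)$ with $\sigma\in[0,1]$, and the test label $Y$ is defined likewise. The $\xi_i$ are i.i.d. standard Gaussian or standard logistic, with distribution function $F$.

The target, the inputs and the noise are independent. The learner knows the model and observes $\mathcal D_n=(X_i,Y_i)_{i\le n}$. The probability of the label $+1$ at $x$ is $\eta(f(x))$, where $\eta(t)=F(t/\sigma)$ for $\sigma>0$ and $\eta(t)=1\{t>0\}$ for $\sigma=0$.

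We study the *boundary error*, the *excess error* and the *excess logarithmic loss*:

$$
\begin{aligned}
B_n&=\inf_{\hat y}\ \mathbb P\big(\hat y\ne\operatorname{sign}f(X)\big),\\
R_n&=\inf_{\hat y}\ \mathbb P(\hat y\ne Y)-\mathbb P\big(\operatorname{sign}f(X)\ne Y\big)
=\inf_{\hat y}\ \mathbb E\big[\,|2\eta(f(X))-1|\ 1\{\hat y\ne\operatorname{sign}f(X)\}\big],\\
L_n&=\inf_q\ \mathbb E\,\mathrm{KL}\big(\eta(f(X))\,\|\,q\big).
\end{aligned}
$$

Here $\hat y\in\{\pm1\}$ and $q\in[0,1]$ are functions of $(X,\mathcal D_n)$, and $\mathrm{KL}$ is the relative entropy of Bernoulli laws. Bayesian inference attains the three infima, and all three are nonincreasing in $n$. The quantity $L_n$ equals the mutual information $I(f;Y\mid X,\mathcal D_n)$, so the chain rule gives

$$I_n:=I(f;Y_1,\dots,Y_n\mid X_1,\dots,X_n)=\sum_{i=0}^{n-1}L_i\ \ge\ nL_n.\tag{1}$$

The symbols $\lesssim$ and $\asymp$ hide positive constants. These constants, and those denoted by $c$ or $C$, may depend on $d$, $\nu$, $K$ and the input density. They never depend on $n$, $\sigma$, or the points and cubes under consideration.

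For both noise laws, $F'$ is positive and continuous, the function $\ell=-\ln F$ satisfies $0<\ell''\le1$, and

$$\mathbb P(|\xi|\ge|t|)+\frac{F'(t)^2}{F(t)F(-t)}+|F''(t)|\lesssim e^{-|t|},\qquad \Big|\ln\frac{F(t)}{F(-t)}\Big|\lesssim1+t^2.\tag{2}$$

Moreover, $|2\eta(t)-1|\asymp\min(1,|t|/\sigma)$ for $t\ne0$.

**Smoothness.** For $\nu>0$, the Matérn kernel is, up to normalization,

$$K_\nu(x,y)=\int_{\mathbb R^d}e^{i\lambda\cdot(x-y)}\,(1+|\lambda|^2)^{-\nu-d/2}\,d\lambda .$$

For $0<r\le1$, put

$$\omega(r)=\begin{cases}r^\nu,&\nu<1,\\ r\sqrt{\ln(e/r)},&\nu=1,\\ r,&\nu>1.\end{cases}$$

The function $\omega$ is increasing, $\omega(r)/r$ is nonincreasing, $\max(r,r^\nu)\le\omega(r)\le1$, and $\omega(rr')\le\omega(r)\omega(r')$.

Let $k=\lfloor\nu\rfloor+1$. For a cube $Q$ of side $r$, let $\mathcal G_Q$ be its regular grid of $(k+1)^d$ points. Tensor-product Lagrange interpolation on this grid is

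$$\Pi_Qf(x)=\sum_{u\in\mathcal G_Q}\varphi_u(x)f(u).$$

On $Q$, the functions $\varphi_u$ are bounded by $C$ and are $C/r$-Lipschitz. The operator $\Pi_Q$ reproduces polynomials of degree at most $k$.

We write $K\succeq K'$ if $K-K'$ is positive semidefinite on $\Omega$. We say that $K$ **has smoothness $\nu$** if the following hold:

- **(H1)** $K\succeq cK_\nu$.
- **(H2)** $K(x,x)\lesssim1$ and $\mathbb E(f(x)-f(y))^2\lesssim\omega(\|x-y\|)^2$.
- **(H3)** $\mathbb E(f(x)-\Pi_Qf(x))^2\lesssim r^{2\nu}$ for every cube $Q$ of side $r$ and every $x\in Q$.

Such a kernel is strictly positive definite and satisfies $K(x,x)\asymp1$.

**Neural networks.** The kernels of infinitely wide fully connected ReLU networks are given by the recursion (Lee et al., 2018)

$$K^{(1)}(x,y)=b_1^2+w_1^2\,x\cdot y,\qquad K^{(l+1)}(x,y)=b_{l+1}^2+w_{l+1}^2\,\mathbb E\big[f^{(l)}(x)_+\,f^{(l)}(y)_+\big].\tag{3}$$

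Here $f^{(l)}$ is the centered Gaussian process with kernel $K^{(l)}$, and $t_+=\max(t,0)$. It is the output of a network with $l-1$ hidden layers. We assume that all $w_l>0$ and that $b_1>0$. The other bias variances are arbitrary.

## 3 Theoretical Results

Theorem 1 gives the learning curves of every kernel of smoothness $\nu$. Theorem 2 shows that it applies to Matérn priors and to neural networks.

**Theorem 1** (learning curves of Gaussian process classification). *Let $K$ have smoothness $\nu$. For $n\ge4$ and $\sigma\in[0,1]$, let $h\in(0,1]$ be the solution of*

$$\frac{n\,h^{2\nu}}{\sigma+h^\nu}=\frac{\sigma+\omega(h)}{h^d}.\tag{4}$$

*Then*

$$B_n\asymp h^\nu,\qquad R_n\asymp L_n\asymp\frac{I_n}{n}\asymp\frac{h^{2\nu}}{\sigma+h^\nu}.$$

The proof has three parts. Section 3.1 bounds $I_n$ and $L_n$ from above, Appendix A does the same for $B_n$ and $R_n$, and Appendix B proves the lower bounds.

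*Remark 1.* Equation (4) can be written as

$$h^{d+\nu-1}\cdot\frac{h^\nu}{\sigma+h^\nu}\cdot\frac{h}{\sigma+\omega(h)}=\frac1n .$$

On $(0,1]$, the left side increases continuously and strictly from $0$ to at least $1/4$. Hence $h$ exists and is unique. Since $\omega(h)\ge h^\nu$, we also have $h\ge n^{-1/d}$.

**Theorem 2** (smoothness of Matérn and ReLU kernels).

*(a) Every kernel with $cK_\nu\preceq K\preceq CK_\nu$ has smoothness $\nu$. This includes the Matérn kernels of any amplitude and length scale.*

*(b) For every $l\ge2$, the kernel $K^{(l)}$ in (3) has smoothness $3/2$.*

Theorem 2 is proved in Appendix C. Solving (4) gives the following consequences.

**Corollary 1** (noiseless labels). *Let $K$ have smoothness $\nu$ and let $\sigma=0$. The error probability of the Bayes classifier satisfies*

$$R_n\asymp\begin{cases}n^{-\nu/d},&\nu<1,\\ n^{-1/d}(\ln n)^{1/(2d)},&\nu=1,\\ n^{-\nu/(\nu+d-1)},&\nu>1.\end{cases}$$

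**Corollary 2** (three noise regimes). *Let $K$ have smoothness $\nu>1$, and put $\sigma_1=n^{-\nu/(\nu+d-1)}$ and $\sigma_2=n^{-1/(2\nu+d-2)}$. Then*

$$R_n\asymp L_n\asymp\begin{cases}n^{-\nu/(\nu+d-1)},&0\le\sigma\le\sigma_1,\\ \sigma^{-1}(\sigma/n)^{2\nu/(2\nu+d-1)},&\sigma_1\le\sigma\le\sigma_2,\\ \sigma^{-1}(\sigma^2/n)^{2\nu/(2\nu+d)},&\sigma_2\le\sigma\le1.\end{cases}$$

*In particular, an infinitely wide Bayesian ReLU network of any depth has $R_n\asymp n^{-3/(2d+1)}$ for $\sigma=0$, and $R_n\asymp n^{-3/(d+3)}$ for $\sigma=1$.*

*Remark 2 (effective dimension).* In the middle regime, the layer $\{|f|\le\sigma\}$ is thinner than $h$, and the exponent of $n$ is that of regression in dimension $d-1$. In the last regime it is that of regression in dimension $d$. For $d\ge3$, the noiseless error decays more slowly than the excess error at $\sigma=1$.

*Remark 3 (spectral decay does not determine the curve).* The $j$-th eigenvalue of $K_\nu$ on $\Omega$ has order $j^{-1-2\nu/d}$ (Widom, 1963). The pairs $(\nu,d)=(2,2)$ and $(4,4)$ therefore have the same spectral decay. Their noiseless learning curves have orders $n^{-2/3}$ and $n^{-4/7}$.

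*Remark 4 (marginal likelihood).* For $\sigma=0$, the quantity $I_n$ is the expected negative logarithm of the marginal likelihood of the training labels. By Theorem 1, $I_n/n$ equals the error of the Bayes classifier up to a constant factor, with no logarithmic loss.

### 3.1 Proof of Theorem 1, Part I

Throughout the proof we put

$$\varepsilon=h^\nu,\qquad\tau=\sigma+\varepsilon,$$

so that (4) reads

$$h^{-d}(\sigma+\omega(h))=n\,\varepsilon^2/\tau.\tag{5}$$

We show that $I_n\lesssim n\varepsilon^2/\tau$. By (1), this also gives $L_n\lesssim\varepsilon^2/\tau$.

Let $T$ be any function of $f$ and of independent auxiliary randomness, and let $q(x,T)\in[0,1]$ be any predictor. Then

$$I_n\le I(f;T)+n\,\mathbb E\,\mathrm{KL}\big(\eta(f(X))\,\|\,q(X,T)\big).\tag{6}$$

Indeed, the chain rule bounds $I_n$ by $I(f;T)$ plus the information in the labels given $T$ and the inputs. The latter is at most the expected relative entropy between the law of the labels given $f$ and any law depending only on $T$ and the inputs. We choose the product of the Bernoulli laws $q(X_i,T)$.

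**Construction of $T$.** For every dyadic cube $Q$ of side $2^{-j}$, define noisy measurements and their interpolant by

$$Z_{Q,u}=f(u)+2^{-j\nu}\zeta_{Q,u}\quad(u\in\mathcal G_Q),\qquad P_Q=\sum_{u\in\mathcal G_Q}\varphi_u\,Z_{Q,u},$$

where the $\zeta_{Q,u}$ are independent standard Gaussians. We call $j$ the level of $Q$. By (H3),

$$\mathbb E(f(x)-P_Q(x))^2\lesssim2^{-2j\nu}\qquad(x\in Q).\tag{7}$$

Choose a constant $j_0$ such that the left side is at most $K(x,x)/16$ whenever $j\ge j_0$. For these levels, $\operatorname{Var}P_Q(x)\asymp1$. Let $J$ be the least integer with $J\ge j_0$ and $2^{-J}\le h$, so that $2^{-J}\asymp h$. Put $\tau_j=\sigma+2^{-j\nu}$.

First reveal the vector $Z_Q$ for every cube of level $j_0$. Whenever a revealed cube $Q$ has level $j<J$ and

$$\min_Q|P_Q|\le(J-j)^2\,\tau_j,\tag{8}$$

reveal the vectors of its $2^d$ children. Let $T$ be the record of everything revealed.

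**The information in $T$.** Order the cubes by level and apply the chain rule, treating an unrevealed vector as a blank symbol. Each cube of level $j_0$ contributes $O(1)$.

Let $Q$ have level $j>j_0$, and let $\mathcal A_Q$ consist of the vectors $Z_{Q'}$ of its strict ancestors of level at least $j_0$. The event that $Q$ is revealed is determined by $\mathcal A_Q$. It is also determined by the earlier part of the record, which contains all of $\mathcal A_Q$ when the event occurs.

Put $m_u=\mathbb E[f(u)\mid\mathcal A_Q]$, and compare the law of $Z_Q$ given $f$ with the Gaussian law of the same covariance centered at $(m_u)$. The contribution of $Q$ is at most

$$\mathbb E\Big[1\{Q\text{ revealed}\}\sum_{u\in\mathcal G_Q}\frac{(f(u)-m_u)^2}{2\cdot2^{-2j\nu}}\Big]\lesssim\mathbb P(Q\text{ revealed}).$$

The inequality holds because the Gaussian residual $f(u)-m_u$ is independent of $\mathcal A_Q$. Its variance is $O(2^{-2j\nu})$ by (7) applied to the parent of $Q$.

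We bound the last probability with the following lemma, proved in Appendix D.1.

**Lemma 1.** *Let $G$ be a centered continuous Gaussian process on a cube $Q$ of side $r$. Suppose that $\operatorname{Var}G(x)\gtrsim1$ and $\mathbb E(G(x)-G(y))^2\lesssim\omega(\|x-y\|)^2$. Then, for every $a\ge0$,*

$$\mathbb P\Big(\min_Q|G|\le a\Big)\lesssim a+\omega(r).$$

The lemma applies to $P_Q$. Indeed, $\sum_u\varphi_u=1$ gives

$$P_Q(x)-P_Q(y)=\sum_u(\varphi_u(x)-\varphi_u(y))\,(Z_{Q,u}-f(x)),$$

whose standard deviation is at most $C\|x-y\|\,\omega(r)/r\le C\omega(\|x-y\|)$. Thus (8) has probability at most $C(J-j)^2(\sigma+\omega(2^{-j}))$.

Write $i=J-j$ and use $\omega(2^{-j})\le2^i\omega(h)$. Summing over all cubes gives

$$I(f;T)\lesssim1+h^{-d}(\sigma+\omega(h))\sum_{i\ge1}i^2\,2^{-i(d-1)}\lesssim n\,\varepsilon^2/\tau.\tag{9}$$

The last step uses $d\ge2$, the inequality $h^{-d}\omega(h)\ge1$, and (5).

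**Prediction from $T$.** The next lemma is proved in Appendix D.2.

**Lemma 2.** *Let $N$ be standard Gaussian. For all $\mu\in\mathbb R$ and $s>0$, there is $q(\mu,s)\in[0,1]$ such that*

$$\mathbb E\,\mathrm{KL}\big(\eta(\mu+sN)\,\|\,q(\mu,s)\big)\lesssim\Big(\frac{s}{\sigma+s}\Big)^2e^{-c|\mu|/(\sigma+s)}.$$

Fix $x$ outside the boundaries of the dyadic cubes. For $j_0\le j\le J$, let $P_j=P_Q(x)$, where $Q$ is the cube of level $j$ containing $x$. Gaussian regression gives

$$f(x)=\beta_jP_j+s_jN_j,$$

where $N_j$ is standard Gaussian and independent of $P_j$. By (7) and the choice of $j_0$, we have $|\beta_j-1|\le1/3$ and $0<s_j\lesssim2^{-j\nu}$. Put $q_j=q(\beta_jP_j,s_j)$. The bound of Lemma 2 increases with $s$, so

$$\mathbb E\big[\mathrm{KL}(\eta(f(x))\,\|\,q_j)\mid P_j\big]\lesssim\frac{2^{-2j\nu}}{\tau_j^2}\,e^{-c|P_j|/\tau_j}.$$

Define $q(x,T)=q_j$, where $j$ is the level of the smallest revealed cube containing $x$. This level satisfies $|P_j|\ge(J-j)^2\tau_j$, since either $j=J$ or (8) fails. Each $P_j$ has a bounded density, and therefore

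$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\big(\eta(f(x))\,\|\,q(x,T)\big)
&\lesssim\sum_{j=j_0}^J\frac{2^{-2j\nu}}{\tau_j^2}\,\mathbb E\Big[e^{-c|P_j|/\tau_j}\,1\{|P_j|\ge(J-j)^2\tau_j\}\Big]\\
&\lesssim\sum_{j=j_0}^J\frac{2^{-2j\nu}}{\tau_j}\,e^{-c(J-j)^2}
\ \lesssim\ \frac{\varepsilon^2}{\tau}\sum_{i\ge0}4^{\nu i}e^{-ci^2}\ \lesssim\ \frac{\varepsilon^2}{\tau}.
\end{aligned}
$$

Together with (6) and (9), this proves $I_n\lesssim n\varepsilon^2/\tau$. ∎

## 4 Discussion

We have determined the learning curves of Gaussian process classification up to constants for priors of smoothness $\nu$, including infinitely wide ReLU networks. One equation describes the whole passage from noiseless labels to the usual probit and logistic models. Its geometric input is the probability that a small cube meets the decision boundary. This probability changes behavior at $\nu=1$, which produces the three cases of Corollary 1.

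Our constants depend on the dimension and, for neural networks, on the depth. The theorem therefore concerns growing sample size in fixed dimension. It also assumes that the prior and the noise level are correctly specified, and it does not cover analytic kernels such as the squared exponential.

The lower bounds apply to every learning algorithm when the target is drawn from the prior. They thus provide a benchmark for support vector machines, approximate Bayesian inference and networks trained by gradient descent. Whether these methods attain the noiseless rates is a natural next question.

## A Proof of Theorem 1, Part II

We prove $B_n\lesssim\varepsilon$ and $R_n\lesssim\varepsilon^2/\tau$. Let $w(t)=1$ in the first case and $w(t)=|2\eta(t)-1|$ in the second. Fix a test point $x$, and put

$$A_\pm=\mathbb E\big[w(f(x))\,1\{\pm f(x)>0\}\mid\mathcal D_n\big],\qquad M_\pm=\mathbb E\big[w(f(x))\,1\{0<\pm f(x)\le\sigma\}\mid\mathcal D_n\big].$$

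The optimal posterior risk at $x$ is $\min(A_+,A_-)$. Since $w\le1$,

$$\min(A_+,A_-)\le M_++\min\big\{\mathbb P(f(x)>\sigma\mid\mathcal D_n),\ \mathbb P(f(x)<0\mid\mathcal D_n)\big\}.$$

The values of $\eta(f(x))$ on these two events are separated by at least $F(1)-1/2$. The last minimum is therefore at most $C\operatorname{Var}(\eta(f(x))\mid\mathcal D_n)$. The same argument applies with the signs reversed. By Pinsker's inequality, this variance has mean at most $L_n/2$ at $x=X$. Part I now gives

$$\mathbb E\min(A_+,A_-)\le\mathbb E\min(M_+,M_-)+C\varepsilon^2/\tau,\tag{10}$$

where the expectations include $x=X$.

If $\sigma\le\varepsilon$, then $\mathbb EM_+\lesssim\sigma\le\varepsilon\asymp\varepsilon^2/\tau$, and both claims follow. From now on we assume $\sigma>\varepsilon$, so that $\tau\asymp\sigma$.

### A.1 Curvature of the Posterior

Almost surely the points $x,X_1,\dots,X_n$ are distinct. The vector $\mathbf f=(f(x),f(X_1),\dots,f(X_n))$, indexed from $0$, then has an invertible prior covariance $\Sigma$. Its posterior density is proportional to $e^{-W}$, where

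$$W(\mathbf f)=\tfrac12\,\mathbf f^\top\Sigma^{-1}\mathbf f+\sum_{i=1}^n\ell(Y_i\mathbf f_i/\sigma).$$

Let $p(t)=e^{-U(t)}$ be the posterior density of $f(x)$.

**Theorem** (Brascamp & Lieb, 1976, Theorem 4.1). *Let a probability density be proportional to $e^{-V}$, where $V$ is twice continuously differentiable and $\nabla^2V$ is positive definite. Every continuously differentiable $\psi$ of finite variance satisfies*

$$\operatorname{Var}\psi\le\mathbb E\big[\nabla\psi^\top(\nabla^2V)^{-1}\nabla\psi\big].$$

For fixed data, $\nabla^2W$ is bounded above and below by positive definite matrices, so we may differentiate under the integral. This gives $U''(t)=\mathbb E[\partial_0^2W]-\operatorname{Var}(\partial_0W)$, both terms being conditional on $f(x)=t$ and $\mathcal D_n$. Apply the theorem to $\partial_0W$ in the other $n$ coordinates. The Schur complement formula then yields

$$U''(t)\ge\mathbb E\Big[\frac1{[(\nabla^2W)^{-1}]_{00}}\ \Big|\ f(x)=t,\ \mathcal D_n\Big].\tag{11}$$

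In particular, $U$ is convex.

For $S\subseteq\{1,\dots,n\}$, let $1_S$ be the diagonal projection onto the coordinates in $S$, and define

$$v(S)=\big[(\Sigma^{-1}+\sigma^{-2}1_S)^{-1}\big]_{00}.$$

This is the predictive variance at $x$ in Gaussian process *regression* with inputs $(X_i)_{i\in S}$ and noise variance $\sigma^2$. It decreases as $S$ grows.

Write $f(u)=\beta(u)f(x)+g(u)$ with $\beta(u)=K(u,x)/K(x,x)$. The process $g$ is independent of $f(x)$, and $|\beta|\le C_0$ for a constant $C_0$. Put

$$S_f=\{i:|f(X_i)|\le\sigma\},\qquad S_g=\{i:|g(X_i)|\le(C_0+1)\sigma\},\qquad v_*=v(S_g).$$

The variable $v_*$ is a function of $\mathbf f$ and the inputs. Under the prior, it is independent of $f(x)$.

Suppose that $|f(x)|\le\sigma$. Then $S_f\subseteq S_g$, so

$$v_*\le v(S_f).\tag{12}$$

Also $|f(X_i)|\le(2C_0+1)\sigma$ for $i\in S_g$, so $\ell''(Y_i\mathbf f_i/\sigma)\ge c$ for these indices. Hence $\nabla^2W\succeq c(\Sigma^{-1}+\sigma^{-2}1_{S_g})$, and (11) gives

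$$U''(t)\ge c\,\mathbb E\big[1/v_*\mid f(x)=t,\ \mathcal D_n\big]\qquad(|t|\le\sigma).\tag{13}$$

Let $E$ be the event $\{U'(0)\ge0\}$. On $E$, the density $p$ is nonincreasing on $[0,\infty)$. For $0<t\le\sigma$, convexity gives

$$U(t)-U(t/2)\ge\frac t2\,U'(t/2)\ge\frac t2\int_0^{t/2}U''(s)\,ds.$$

We insert (13), apply Jensen's inequality, and use $p(t/2)\le p(s)$ for $0\le s\le t/2$. On $E$, this yields

$$
\begin{aligned}
p(t)&\le\frac2t\int_0^{t/2}p(s)\,\mathbb E\big[e^{-ct^2/v_*}\mid f(x)=s,\ \mathcal D_n\big]\,ds\\
&=\frac2t\,\mathbb E\big[1\{0\le f(x)\le t/2\}\,e^{-ct^2/v_*}\mid\mathcal D_n\big].
\end{aligned}
$$

Averaging over the data turns the posterior into the prior, under which $f(x)$ has a bounded density and is independent of $v_*$. Thus $\mathbb E[1_E\,p(t)]\lesssim\mathbb Ee^{-ct^2/v_*}$. The same bound holds for $\mathbb E[1_{E^c}\,p(-t)]$. Since $w$ is even,

$$\mathbb E\min(M_+,M_-)\lesssim\mathbb E\int_0^\sigma w(t)\,e^{-ct^2/v_*}\,dt.\tag{14}$$

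### A.2 The Regression Variance

We claim that, after averaging over $x=X$,

$$\mathbb E\min(v_*,\sigma^2)\lesssim\varepsilon^2.\tag{15}$$

For every $x$, we have $\mathbb P(|f(x)|\le\sigma)\asymp\sigma$. Independence and (12) give

$$\sigma\,\mathbb E\min(v_*,\sigma^2)\lesssim\sigma^2\,\mathbb E\Big[1\{|f(X)|\le\sigma\}\,\frac{v(S_f)}{v(S_f)+\sigma^2}\Big].\tag{16}$$

Put $X_0=X$ and $S=\{0\le i\le n:|f(X_i)|\le\sigma\}$. Let $K_S=(K(X_i,X_j))_{i,j\in S}$. If $0\in S$, the Schur complement formula gives $[(K_S+\sigma^2I)^{-1}]_{00}=1/(v(S_f)+\sigma^2)$. The ratio in (16) is therefore the ridge leverage score $[K_S(K_S+\sigma^2I)^{-1}]_{00}$. By exchangeability, the expectation on the right of (16) equals

$$\frac1{n+1}\,\mathbb E\operatorname{tr}\big[K_S(K_S+\sigma^2I)^{-1}\big].\tag{17}$$

Let $m$ be the number of cubes of level $J$ that meet $\{|f|\le\sigma\}$. The matrix $K_S$ is the Gram matrix of the vectors $K(\cdot,X_i)$ in the reproducing kernel Hilbert space. Replace each vector by $\sum_{u\in\mathcal G_Q}\varphi_u(X_i)K(\cdot,u)$, where $Q$ is a cube of level $J$ containing $X_i$. By (H3), each squared error is $O(\varepsilon^2)$. The replacements span a space of dimension at most $(k+1)^dm$.

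It follows that the eigenvalues of $K_S$ after the largest $(k+1)^dm$ sum to at most $C|S|\varepsilon^2$. Hence

$$\operatorname{tr}\big[K_S(K_S+\sigma^2I)^{-1}\big]\lesssim m+|S|\,\varepsilon^2/\sigma^2.$$

Lemma 1 and (5) give $\mathbb Em\lesssim n\varepsilon^2/\sigma$, while $\mathbb E|S|\lesssim n\sigma$. So (17) is $O(\varepsilon^2/\sigma)$, and (16) proves (15).

For $w=1$, the right side of (14) is at most $C\,\mathbb E\min(\sqrt{v_*},\sigma)$, which is $O(\varepsilon)$ by (15) and the Cauchy–Schwarz inequality. For $w(t)\lesssim t/\sigma$, it is at most $C\sigma^{-1}\mathbb E\min(v_*,\sigma^2)\lesssim\varepsilon^2/\sigma$. Both claims now follow from (10) and $\varepsilon^2/\tau\le\varepsilon$. ∎

## B Proof of Theorem 1, Part III

By (1), it suffices to bound $B_n$, $R_n$ and $L_n$ from below. These quantities are nonincreasing in $n$, and $h\asymp1$ for bounded $n$ by Remark 1. We may therefore assume that $n$ exceeds a large constant.

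For Bernoulli laws, let $H^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$ be the squared Hellinger distance. The following lemmas are proved in Appendices D.3 and D.4.

**Lemma 3.** *Under (H1), $\operatorname{Var}(f(u)\mid f(x))\gtrsim\omega(\|u-x\|)^2$. Moreover, there is a constant $0<c_1\le1$ with the following property. For every $x\in\Omega$ and $h\in(0,1]$, some continuous function $\psi$ supported in $\{u:\|u-x\|\le h\}$ satisfies*

$$0\le\psi\le\psi(x)=c_1h^\nu,\qquad\psi\otimes\psi\preceq K/2.$$

**Lemma 4.** *For $t\in\mathbb R$ and $0\le b\le2\varepsilon$,*

$$H^2\big(\eta(t+b),\eta(t-b)\big)\lesssim(\varepsilon/\tau)^2\,e^{-|t|/\tau}.$$

Fix $x$ and take $\psi$ from Lemma 3. We can realize the target as $f=g+\zeta\psi$, where $\zeta$ is standard Gaussian and $g$ is an independent centered Gaussian process with kernel $K-\psi\otimes\psi$. This kernel lies between $K/2$ and $K$. A conditional variance is a minimum of variances of linear combinations, so

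$$\operatorname{Var}g(x)\asymp1,\qquad\operatorname{Var}(g(u)\mid g(x))\gtrsim\omega(\|u-x\|)^2.\tag{18}$$

Give the learner both $g$ and $a=|\zeta|$, which can only reduce its risk. The target is then one of the two equally likely functions $f^\pm=g\pm a\psi$. Let $P_\pm$ be the corresponding laws of one labeled example, and let $\Delta$ be their squared Hellinger distance. We restrict attention to the event $1\le a\le2$, which has constant probability.

Let $r=\|u-x\|\in(0,h]$. By (18),

$$\mathbb E\big[e^{-|g(u)|/\tau}\mid g(x)\big]\lesssim\frac{\tau}{\tau+\omega(r)}\le\frac hr\cdot\frac{\tau}{\sigma+\omega(h)}.$$

Since $d\ge2$, the function $h/\|u-x\|$ has integral $O(h^d)$ over the support of $\psi$. Lemma 4 and (5) therefore give

$$\mathbb E[n\Delta\mid g(x),a]\lesssim n\,\frac{\varepsilon^2}{\tau}\cdot\frac{h^d}{\sigma+\omega(h)}=1.$$

By Markov's inequality, $\Delta\le C/n$ with conditional probability at least $1/2$, whatever the value of $g(x)$. On this event, Le Cam's inequality (Tsybakov, 2009, Section 2.4) gives

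$$\int\min\big(dP_+^{\otimes n},dP_-^{\otimes n}\big)\ge\tfrac12(1-\Delta)^{2n}\ge c.$$

Consequently, if the losses of every prediction under $f^+$ and $f^-$ sum to at least $\delta$, then every learner has conditional risk at least $c\delta$.

For $B_n$ and $R_n$, consider the event $|g(x)|\le c_1\varepsilon/2$, which has probability at least $c\varepsilon$. On it, $f^+(x)\ge c_1\varepsilon/2$ and $f^-(x)\le-c_1\varepsilon/2$. We can take $\delta=1$ for $B_n$ and $\delta\asymp\varepsilon/\tau$ for $R_n$. Averaging over $x$ gives

$$B_n\gtrsim\varepsilon,\qquad R_n\gtrsim\varepsilon^2/\tau.$$

For $L_n$, consider the event $|g(x)|\le\max(\sigma,c_1\varepsilon/2)$, which has probability at least $c\tau$. On it,

$$\eta(f^+(x))-\eta(f^-(x))\gtrsim\varepsilon/\tau.$$

Indeed, if $\sigma\le c_1\varepsilon/2$, the difference is at least $F(1)-F(-1)$. Otherwise, the points $(g(x)\pm c_1\varepsilon)/\sigma$ lie in $[-3,3]$, where $F'\ge c$. By Pinsker's inequality we can take $\delta\asymp(\varepsilon/\tau)^2$. Hence $L_n\gtrsim\tau(\varepsilon/\tau)^2=\varepsilon^2/\tau$. ∎

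## C Proof of Theorem 2

### C.1 Matérn Kernels

Hypothesis (H1) is assumed. Hypotheses (H2) and (H3) bound variances of finite linear combinations of values of $f$, so it suffices to prove them for $K=K_\nu$.

Let $z=|x-y|$. Integrating out the frequencies orthogonal to $x-y$ gives

$$\mathbb E(f(x)-f(y))^2\asymp\int_0^\infty\frac{1-\cos(tz)}{(1+t^2)^{\nu+1/2}}\,dt\asymp\omega(\|x-y\|)^2.\tag{19}$$

For the last step, the range $t\le1/z$ contributes an amount of order

$$z^2\int_0^{1/z}t^2(1+t^2)^{-\nu-1/2}\,dt\asymp\omega(\|x-y\|)^2,$$

and the remaining range contributes $O(z^{2\nu})$. This proves (H2).

Let $e_\lambda(x)=e^{i\lambda\cdot x}$. The operator $\Pi_Q$ is bounded and reproduces Taylor polynomials of degree $k$. Hence $|e_\lambda-\Pi_Qe_\lambda|\lesssim\min(1,r|\lambda|)^{k+1}$ on $Q$. Since $k+1>\nu$,

$$\mathbb E(f(x)-\Pi_Qf(x))^2\lesssim\int\min(1,r|\lambda|)^{2k+2}\,|\lambda|^{-2\nu-d}\,d\lambda\lesssim r^{2\nu},$$

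which is (H3). Changing the amplitude or the length scale changes the spectral density by a factor bounded above and below. This proves (a).

### C.2 The First Hidden Layer

We prove $K^{(2)}\succeq cK_{3/2}$. The argument uses the relation between ReLU features and the Radon transform (see Ongie et al., 2020).

Fix finitely many $x_j\in\Omega$ and $a_j\in\mathbb R$. For a unit vector $\theta$, put

$$\phi_\theta(s)=\sum_ja_j(\theta\cdot x_j-s)_+,\qquad\hat a(\lambda)=\sum_ja_je^{i\lambda\cdot x_j}.$$

We have $f^{(1)}(x)=\mathbf w\cdot x+b$, with $\mathbf w$ isotropic Gaussian and $b$ an independent nondegenerate Gaussian. Substituting $\mathbf w=|\mathbf w|\theta$ and $b=-|\mathbf w|s$ gives

$$\sum_{j,j'}a_ja_{j'}K^{(2)}(x_j,x_{j'})\gtrsim\int_{S^{d-1}}\int_{\mathbb R}\phi_\theta(s)^2\,\rho(s)\,ds\,d\theta.\tag{20}$$

Here $\rho(s)=\mathbb E[\,|\mathbf w|^3p_b(|\mathbf w|s)]$, where $p_b$ is the density of $b$. The function $\rho$ is positive and continuous.

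Let $\chi$ be a smooth function equal to $1$ on $[-\sqrt d,\sqrt d]$ and supported in $\mathcal I=[-\sqrt d-1,\sqrt d+1]$. For every Schwartz function $u$ on $\mathbb R$, two integrations by parts give

$$\Big|\sum_ja_ju(\theta\cdot x_j)\Big|=\Big|\int\phi_\theta\,(\chi u)''\Big|\lesssim\|\phi_\theta\|_{L^2(\mathcal I)}\,\|u\|_{W^{2,2}(\mathbb R)}.$$

By Plancherel's theorem and duality,

$$\int_{\mathbb R}|\hat a(t\theta)|^2(1+t^2)^{-2}\,dt\lesssim\|\phi_\theta\|_{L^2(\mathcal I)}^2.$$

Integrate over $\theta$ and use $(1+t^2)^{-2}\ge t^{d-1}(1+t^2)^{-(d+3)/2}$ for $t\ge0$. In polar coordinates, this shows that the right side of (20) is at least

$$c\int_{\mathbb R^d}|\hat a(\lambda)|^2(1+|\lambda|^2)^{-(d+3)/2}\,d\lambda=c\sum_{j,j'}a_ja_{j'}K_{3/2}(x_j,x_{j'}).$$

### C.3 Induction over the Layers

Write $t_+=t/2+|t|/2$. The law of $f^{(l)}$ is symmetric, so $f^{(l)}(x)$ and $|f^{(l)}(y)|$ are uncorrelated. Thus $K^{(l+1)}\succeq(w_{l+1}^2/4)K^{(l)}$, and (H1) holds for all $l\ge2$.

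Next, $K^{(l+1)}(x,x)=b_{l+1}^2+w_{l+1}^2K^{(l)}(x,x)/2$, and the ReLU is $1$-Lipschitz. By induction from $l=1$,

$$K^{(l)}(x,x)\asymp1,\qquad\mathbb E\big(f^{(l)}(x)-f^{(l)}(y)\big)^2\lesssim\|x-y\|^2.$$

This proves (H2).

Finally, we prove (H3) with $r^{2\nu}=r^3$. It holds for the affine process $f^{(1)}$. Suppose that it holds for $f=f^{(l)}$. Since $\Pi_Q$ reproduces constants, (3) gives

$$\mathbb E\big(f^{(l+1)}(x)-\Pi_Qf^{(l+1)}(x)\big)^2=w_{l+1}^2\,\mathbb E\big(f(x)_+-\Pi_Q(f_+)(x)\big)^2.$$

For $u\in\mathcal G_Q$, put $D_u=f(u)-f(x)$ and $E_u=f(u)_+-1\{f(x)>0\}f(u)$. Then

$$f(x)_+-\Pi_Q(f_+)(x)=1\{f(x)>0\}\big(f(x)-\Pi_Qf(x)\big)-\sum_u\varphi_u(x)E_u,$$

and $|E_u|\le|D_u|\,1\{|f(x)|\le|D_u|\}$. By the induction hypothesis, it remains to show that $\mathbb EE_u^2\lesssim r^3$.

Write $D_u=\gamma f(x)+D'$, with $D'$ independent of $f(x)$. Both $|\gamma|$ and the standard deviation of $D'$ are $O(r)$. We may assume $|\gamma|\le1/2$, since otherwise $r\gtrsim1$ and the claim is immediate. Then $|f(x)|\le|D_u|$ implies $|f(x)|\le|D_u|\le2|D'|$. The density of $f(x)$ is bounded, so

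$$\mathbb EE_u^2\lesssim\mathbb E|D'|^3\lesssim r^3.$$

This proves (b). ∎

## D Lemmas

### D.1 Proof of Lemma 1

We follow the conditioning argument of De Palma et al. (2021). Fix $x_0\in Q$ and write

$$G(x)=\beta(x)G(x_0)+\tilde G(x),$$

where $\tilde G$ is independent of $G(x_0)$ and vanishes at $x_0$. The Cauchy–Schwarz inequality gives $|\beta(x)-1|\lesssim\omega(r)$. We may assume $\beta\ge1/2$ on $Q$, since otherwise $\omega(r)\gtrsim1$ and there is nothing to prove.

If $|G(x)|\le a$ for some $x\in Q$, then $|G(x_0)|\le2(a+\sup_Q|\tilde G|)$. Independence and the bounded density of $G(x_0)$ give

$$\mathbb P\Big(\min_Q|G|\le a\Big)\lesssim a+\mathbb E\sup_Q|\tilde G|.$$

**Theorem** (Dudley, 1967). *Let $\tilde G$ be a separable centered Gaussian process that vanishes at some point. Let $\mathcal N(t)$ be the covering number of its index set at radius $t$ for the metric $(\mathbb E(\tilde G(x)-\tilde G(y))^2)^{1/2}$. Then, for a universal constant $C$,*

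$$\mathbb E\sup|\tilde G|\le C\int_0^\infty\sqrt{\ln\mathcal N(t)}\,dt.$$

The increments of $\tilde G$ have no larger variance than those of $G$. Splitting $Q$ into $2^{id}$ equal cubes shows that $\mathcal N(C\omega(2^{-i}r))\le2^{id}$. Therefore

$$\mathbb E\sup_Q|\tilde G|\lesssim\sum_{i\ge0}\sqrt{i+1}\ \omega(2^{-i}r)\le\omega(r)\sum_{i\ge0}\sqrt{i+1}\ \omega(2^{-i})\lesssim\omega(r).\qquad∎$$

### D.2 Proof of Lemma 2

If $s\ge\sigma$, take $q=\mathbb E\,\eta(\mu+sN)=\mathbb P(\mu+sN+\sigma\xi>0)$. The expected relative entropy is at most the binary entropy of $q$, hence at most $C\sqrt{\min(q,1-q)}$. By the tail bounds for $N$ and $\xi$, this is $O(e^{-c|\mu|/s})$, as required.

If $s<\sigma$, put $b=\mu/\sigma$ and take $q=F(b)$. Let $\kappa(t)=\mathrm{KL}(F(t)\,\|\,F(b))$. Then $\kappa(b)=\kappa'(b)=0$, and

$$\kappa''(t)=\frac{F'(t)^2}{F(t)F(-t)}+F''(t)\Big(\ln\frac{F(t)}{F(-t)}-\ln\frac{F(b)}{F(-b)}\Big).$$

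By (2),

$$|\kappa''(t)|\lesssim e^{-|t|}(1+t^2+b^2)\lesssim e^{|t-b|}\,e^{-|b|/4}.$$

Taylor's theorem gives $\kappa(b+z)\lesssim z^2e^{|z|}e^{-|b|/4}$. Setting $z=sN/\sigma$ and taking the expectation gives the bound $C(s/\sigma)^2e^{-|\mu|/(4\sigma)}$. ∎

### D.3 Proof of Lemma 3

We have $\operatorname{Var}(f(u)\mid f(x))=\min_\beta\operatorname{Var}(f(u)-\beta f(x))$. By (H1), it suffices to prove the first claim for $K_\nu$. Its spectral density is a mixture of Gaussians, so the correlation $\varrho$ of $f(u)$ and $f(x)$ is nonnegative. The conditional variance is therefore a constant times $1-\varrho^2\ge1-\varrho$, and (19) gives the claim.

For the second claim, fix a smooth function $\chi$ supported in $[-1,1]^d$ with $0\le\chi\le\chi(0)=1$. Put $\psi(u)=c_1h^\nu\chi((u-x)/h)$. A change of variables gives

$$\int|\hat\psi(\lambda)|^2(1+|\lambda|^2)^{\nu+d/2}\,d\lambda=c_1^2\int|\hat\chi(\lambda)|^2(h^2+|\lambda|^2)^{\nu+d/2}\,d\lambda\le Cc_1^2.$$

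By Fourier inversion and the Cauchy–Schwarz inequality,

$$\Big(\sum_ja_j\psi(u_j)\Big)^2\le Cc_1^2\sum_{j,j'}a_ja_{j'}K_\nu(u_j,u_{j'})$$

for all finite families of points and coefficients. By (H1), a small enough $c_1$ gives $\psi\otimes\psi\preceq K/2$. ∎

### D.4 Proof of Lemma 4

If $\sigma<\varepsilon$, then $\tau\asymp\varepsilon$. The squared Hellinger distance is at most the total variation distance, so by (2),

$$H^2\le\eta(t+b)-\eta(t-b)\le\mathbb P(\sigma|\xi|\ge|t|-2\varepsilon)\lesssim e^{-|t|/\varepsilon}\le e^{-|t|/\tau}.$$

If $\sigma\ge\varepsilon$, then $\tau\asymp\sigma$. By (2), the plane curve $s\mapsto(\sqrt{F(s)},\sqrt{F(-s)})$ has speed $O(e^{-|s|/2})$. The quantity $H^2$ is half the squared distance between its points at $s=(t\pm b)/\sigma$. These parameters are at most $4\varepsilon/\sigma\le4$ apart, so

$$H^2\lesssim(\varepsilon/\sigma)^2e^{-|t|/\sigma}\lesssim(\varepsilon/\tau)^2e^{-|t|/\tau}.\qquad∎$$

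## References

Alaoui, A. and Mahoney, M. W. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

Audibert, J.-Y. and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.

Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

Cohen, A., Dahmen, W., Daubechies, I., and DeVore, R. Tree approximation and optimal encoding. *Applied and Computational Harmonic Analysis*, 11, 2001.

Cui, H., Loureiro, B., Krzakala, F., and Zdeborová, L. Error scaling laws for kernel classification under source and capacity conditions. arXiv:2201.12655, 2022.

De Palma, G., Kiani, B. T., and Lloyd, S. Adversarial robustness guarantees for random deep neural networks. *ICML*, 2021.

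Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1, 1967.

Haussler, D., Kearns, M., and Schapire, R. E. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

Jin, H., Banerjee, P. K., and Montúfar, G. Learning curves for Gaussian process regression with power-law priors and targets. *ICLR*, 2022.

Korostelev, A. P. and Tsybakov, A. B. *Minimax Theory of Image Reconstruction*. Springer, 1993.

Lee, J., Bahri, Y., Novak, R., Schoenholz, S. S., Pennington, J., and Sohl-Dickstein, J. Deep neural networks as Gaussian processes. *ICLR*, 2018.

Mammen, E. and Tsybakov, A. B. Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics*, 23, 1995.

Matthews, A. G. de G., Hron, J., Rowland, M., Turner, R. E., and Ghahramani, Z. Gaussian process behaviour in wide deep neural networks. *ICLR*, 2018.

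Neal, R. M. *Bayesian Learning for Neural Networks*. Springer, 1996.

Ongie, G., Willett, R., Soudry, D., and Srebro, N. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

Opper, M. and Haussler, D. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters*, 66, 1991.

Paccolat, J., Spigler, S., and Wyart, M. How isotropic kernels perform on simple invariants. *Machine Learning: Science and Technology*, 2, 2021.

Rasmussen, C. E. and Williams, C. K. I. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Scott, C. and Nowak, R. D. Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory*, 52, 2006.

Seeger, M. W., Kakade, S. M., and Foster, D. P. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 54, 2008.

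Sollich, P. and Halees, A. Learning curves for Gaussian process regression: Approximations and bounds. *Neural Computation*, 14, 2002.

Spigler, S., Geiger, M., and Wyart, M. Asymptotic learning curves of kernel methods: Empirical data versus teacher–student paradigm. *Journal of Statistical Mechanics*, 2020.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Valle-Pérez, G., Camargo, C. Q., and Louis, A. A. Deep learning generalizes because the parameter-function map is biased towards simple functions. *ICLR*, 2019.

Valle-Pérez, G. and Louis, A. A. Generalization bounds for deep learning. arXiv:2012.04115, 2020.

van der Vaart, A. W. and van Zanten, J. H. Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 36, 2008.

Widom, H. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society*, 109, 1963.
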